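# SHARP MARGINAL MOMENT CONDITIONS FOR THE ORTHOGONAL GREEDY ALGORITHM IN HIGH-DIMENSIONAL SPARSE LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

Ing and Lai showed that the orthogonal greedy algorithm (OGA) predicts at the rate $(\log p/n)^{1/2}$ in $l_1$-bounded linear models with $\log p=o(n)$ when the moments $E\exp(sx_j^2)$ of the regressors are bounded. We keep their other assumptions and bound only $E|x_j|\Phi(|x_j|)$, for a function $\Phi$ of regular growth. The rate holds for all such models if and only if $\Phi(\Phi(u))\ge\exp(su^2)$ for some $s>0$ and all large $u$. Thus every Weibull tail suffices, while lognormal-type tails do not. The criterion follows from upper and lower bounds that agree up to constants once $p$ exceeds a fixed power of $\Phi(\sqrt n)$. We also find the criterion for sure screening under their strong sparsity condition: third moments suffice, and moments of lower order do not.

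## 1. Introduction

Suppose that $n$ independent observations follow the model

$$y_t=f(\mathbf x_t)+\varepsilon_t,\qquad f(\mathbf x)=\sum_{j=1}^p\beta_jx_j, \tag{1.1}$$

in which the regressors have mean 0 and variance 1, and $p=p_n$ may be far larger than $n$. Write $\nu=n/\log p$. OGA enters one regressor at a time and refits by least squares. Its fit $\hat f_m$ after $m$ steps has conditional prediction error

$$\mathrm{CPE}_m=E[\{\hat f_m(\mathbf x)-f(\mathbf x)\}^2\mid\text{data}], \tag{1.2}$$

where $\mathbf x$ is a new observation. Ing and Lai [5, Theorem 3.1] proved that

$$\mathrm{CPE}_m=O_p(m^{-1}+m/\nu) \tag{1.3}$$

uniformly for $m$ up to order $\nu^{1/2}$, which gives the rate $\nu^{-1/2}$. Besides conditions on the coefficients, the errors and the population correlations, they assume

$$\max_jE\exp(sx_j^2)=O(1)\quad\text{for some }s>0. \tag{1.4}$$

This relaxed the boundedness required by Bühlmann [3] for $L_2$-boosting. Two features of their theorem stand out. Condition (1.4) concerns one regressor at a time, and the dimension is restricted only by $\log p=o(n)$. We determine how far (1.4) can be weakened with both features retained.

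Related work on heavier tails gives up one feature or the other. Ing [4] assumes entrywise concentration of the sample covariance matrix at the rate $\nu^{-1/2}$; see also Sancetta [13] on greedy methods with unbounded regressors. For Weibull tails of order $\alpha$, Kuchibhotla and Chakrabortty [7] obtain this concentration when $\log p=o(n^{\alpha/(4-\alpha)})$. Oliveira [12] and Lecué and Mendelson [8] bound sample eigenvalues from below under moment-equivalence or small-ball assumptions on linear combinations of the regressors. Such assumptions do not follow even from (1.4). A recent use of self-normalization in this setting is [14].

The closest negative results are [8] and Mendelson [11], where columns with rare large entries defeat exact recovery by $l_1$-minimization. From [11] we borrow the idea of combining such columns with a random polytope that contains a ball.

Section 2 introduces a class of functions $\Phi$, called tail weights, and attaches a rate $\rho$ to each. Section 3 replaces (1.4) by a bound on $E|x_j|\Phi(|x_j|)$ and proves (1.3) for $m$ up to a small multiple of $1/\rho$. For large $p$ it also gives an example, with uncorrelated regressors, in which OGA never selects a relevant variable. Together these show that the rate $\nu^{-1/2}$ holds for all models under consideration exactly when

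$$\Phi(\Phi(u))\ge\exp(su^2)\quad\text{for some }s>0\text{ and all large }u. \tag{1.5}$$

The function in (1.4) can therefore be replaced by a square root of itself under composition. Section 4 gives the corresponding criterion for variable screening, and Section 5 contains examples.

## 2. OGA, tail weights and two truncation levels

Let $P_n$ denote the sample average. Put $\langle g,g'\rangle_n=P_n(gg')$, $\|g\|_n^2=P_ng^2$ and $\|g\|^2=Eg^2(\mathbf x)$, the last with the data held fixed. Thus $\mathrm{CPE}_m=\|\hat f_m-f\|^2$. We identify a variable with its vector of sample values. The sample projection onto the span of $\{x_j:j\in J\}$ is denoted by $H_J$.

**2.1. OGA iterations.** Start with $\hat J_0=\emptyset$. Given $\hat J_m$, let $\hat f_m$ be the least squares fit on these regressors and let $U_m=y-\hat f_m$. OGA adds the smallest index that attains

$$\mu_m=\max_j|\langle U_m,x_j\rangle_n|/\|x_j\|_n, \tag{2.1}$$

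ignoring zero columns. If $\mu_m=0$, it stops and later iterates are unchanged. With $d_m=\|U_m\|_n^2-\|\varepsilon\|_n^2$, we have

$$d_{m+1}\le d_m-\mu_m^2. \tag{2.2}$$

We use the inequality of Barron, Cohen, Dahmen and DeVore [1],

$$d_m\le4\hat B^2/m,\qquad\hat B=\sum_j|\beta_j|\,\|x_j\|_n. \tag{2.3}$$

To verify it, note that $\|U_i\|_n^2=\langle U_i,f+\varepsilon\rangle_n\le\hat B\mu_i+(\|U_i\|_n^2+\|\varepsilon\|_n^2)/2$, so $d_i\le2\hat B\mu_i$. If $d_m>0$, then (2.2) gives $d_{i+1}^{-1}-d_i^{-1}\ge1/(4\hat B^2)$ for all $i<m$.

**2.2. Tail weights.** Let $\Phi:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, and put $h=\log\Phi$. We call $\Phi$ a *tail weight* if there are $\eta>0$, $0<a<1$ and $u_0>0$ such that $\Phi(u_0)>1$ and, on $[u_0,\infty)$,

$$\Phi(u)/u^{1+\eta}\text{ is nondecreasing},\qquad h(u)/u^a\text{ is nonincreasing}. \tag{2.4}$$

Then $\log u\le h(u)=O(u^a)$ for large $u$. For large $\nu$, define $S,T\ge u_0$ and two rates by

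$$S^2=\nu h(S),\qquad\Phi(T)=S,\qquad\rho=T/S,\qquad\bar\rho=\max(\rho,\nu^{-1/2}). \tag{2.5}$$

As functions of $\nu$, both $S$ and $T$ increase continuously to infinity, and $\rho=\rho(\nu)$ decreases. Let $c_1=\eta/(4+4\eta)$. As $\nu\to\infty$,

$$\nu^{1/2}\le S\le\nu,\qquad\rho\le S^{-2c_1}\le\nu^{-c_1},\qquad\frac T{\log\nu}\to\infty,\qquad\frac{T^2\log^2\nu}\nu=o(\rho). \tag{2.6}$$

The first three statements follow from $1\le h(S)\le S$, $T^{1+\eta}=O(S)$ and $\log S=h(T)=O(T^a)$, respectively. For the last, (2.4) gives $h(S)\le\rho^{-a}h(T)$, so $T^2/\nu=\rho^2h(S)\le\rho^{2-a}\log\nu$.

The definitions also give

$$\nu\rho^2=\frac{T^2}{\log\Phi(\Phi(T))},\qquad\nu\rho^4=\frac{T^4}{\Phi(T)^2\log\Phi(\Phi(T))}. \tag{2.7}$$

## 3. Convergence rates and a sharp moment condition under weak sparsity

For each $n$, the pairs $(\mathbf x_t,\varepsilon_t)$ are i.i.d., and the law of $\mathbf x$ may depend on $n$. The error is independent of $\mathbf x$ and has a fixed law with mean 0 and variance $\sigma^2>0$. Throughout, $\Phi$ is a fixed tail weight. Our conditions are those of [5], except for the third.

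- (C1) $p\to\infty$ and $\nu\to\infty$.
- (C2) $E\exp(s_0|\varepsilon|)<\infty$ for some $s_0>0$.
- (C3) $\max_jE|x_j|\Phi(|x_j|)\le L$.
- (C4) $\sum_j|\beta_j|\le B$.

Let $\Gamma(J)$ be the covariance matrix of $(x_j)_{j\in J}$, and let $\mathbf g_i(J)$ be the vector of covariances of these variables with $x_i$. The design condition of [5] is that, for constants $\lambda,M>0$,

$$\lambda_{\min}(\Gamma(J))\ge\lambda,\qquad\|\Gamma^{-1}(J)\mathbf g_i(J)\|_1\le M\qquad(1\le\sharp(J)\le K_n,\ i\notin J). \tag{3.1}$$

We write "w.h.p." for "with probability tending to 1". The letter $C$ denotes constants that depend only on $\Phi,L,B,\lambda,M$ and the law of $\varepsilon$.

**3.1. Uniform convergence rates.**

**THEOREM 3.1.** *Assume (C1)–(C4) and (3.1). There are constants $\delta,C>0$ such that w.h.p.*

$$\mathrm{CPE}_m\le C(m^{-1}+m/\nu) \tag{3.2}$$

*for all $1\le m\le\min(K_n,\delta/\rho)$.*

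Under these assumptions the largest sample variance of a regressor may diverge. We therefore bound the sample norm only from below.

**PROOF.** Appendix A establishes three inequalities. The first is

$$\max_jE(\|x_j\|_n-1)_+^2\le C\rho. \tag{3.3}$$

The other two hold w.h.p., simultaneously for all $1\le m\le1/\rho$, all $\mathbf b\in\mathbb R^p$ with at most $m$ nonzero entries, and $\tau\in\{0,1\}$. With $g=\mathbf b^\top\mathbf x-\tau f$ and $V=\|\mathbf b\|_1+\tau B$, they are

$$\|g\|^2\le C(\|g\|_n^2+\rho V^2), \tag{3.4}$$

$$|\langle\varepsilon,g\rangle_n|\le C\bar\rho\,(V+\sqrt m\,\|g\|_n). \tag{3.5}$$

By (3.3), $E(\hat B-B)_+\to0$, so $\hat B\le2B$ w.h.p.

Let $\mathbf b$ be the coefficient vector of $\hat f_m$, and take $\tau=1$. By (3.1) and (C4), the population projection $f^*$ of $f$ onto the selected regressors has coefficients of $l_1$-norm at most $(1+M)B$. Also $\|\hat f_m-f^*\|\le\|g\|$ by orthogonality. Hence

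$$V\le(m/\lambda)^{1/2}\|g\|+(2+M)B.$$

Substitute this in (3.4), and choose $\delta\le1$ so small that the term in $m\rho\|g\|^2$ can be absorbed on the left. This gives

$$\|g\|^2\le C(\|g\|_n^2+\rho),\qquad V\le C(1+\sqrt m\,\|g\|_n).$$

Since $d_m=\|g\|_n^2-2\langle\varepsilon,g\rangle_n$, (2.3) and (3.5) yield

$$\|g\|_n^2\le16B^2/m+C\bar\rho\,(1+\sqrt m\,\|g\|_n).$$

Therefore $\|g\|^2\le C(m^{-1}+\bar\rho+m\bar\rho^2)$. Finally, $2\bar\rho\le m^{-1}+m\bar\rho^2$, and $m\bar\rho^2\le m^{-1}+m/\nu$ because $m\rho\le1$. □

**3.2. A matching lower bound.** If $K_n\ge1/\bar\rho$, the choice $m=\lfloor\delta/\bar\rho\rfloor$ gives $\mathrm{CPE}_m=O_p(\bar\rho)$. The next theorem, proved in Appendix B, shows that for large $p$ no stopping rule does better in the worst case.

**THEOREM 3.2.** *Suppose that $p_n$ satisfies (C1) and*

$$p_n\ge\Phi(\sqrt n)^A,\qquad A=2^{14}. \tag{3.6}$$

*Put $q=\lceil2000/\bar\rho\rceil$. Let $\beta_j=1/q$ for $j\le q$ and $\beta_j=0$ otherwise, and let $\varepsilon$ be standard normal. For all large $n$ there are regressors with $E\mathbf x\mathbf x^\top=I$, satisfying (C3) with $L$ depending only on $\Phi$, such that w.h.p. OGA never selects any $j\le q$. On this event,*

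$$\inf_{m\ge0}\mathrm{CPE}_m\ge1/q\ge\bar\rho/2001.$$

These models satisfy (3.1) for every $K_n$. We have not tried to reduce the numerical constants.

Here is the idea of the construction. Condition (C3) allows $f$ to equal $\pm T$ on a fraction of order $1/(T\Phi(T))$ of the observations and to vanish elsewhere. Its variance is then of order $\rho$. Among $p$ irrelevant regressors, some have outliers $\pm S$ on any prescribed set of about $\log p/h(S)=n/S^2$ observations, and their sample norms remain bounded. These columns reproduce the sample values of $f$ at an $l_1$-cost of order $S/\Phi(T)=1$. With suitable constants they always beat the relevant regressors. The function $\Phi$ enters once through the signal and once through the outliers, which explains the composition in (1.5).

When $\nu\rho^2\to\infty$, the example also shows that the order $1/\rho$ of the iteration limit in Theorem 3.1 is sharp. Indeed, if $m\rho\to\infty$ and $m\le\nu^{1/2}$, the right side of (3.2) is $o(\rho)$.

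**3.3. The composition criterion.**

**THEOREM 3.3.** *Let $\Phi$ be a tail weight.*

*(a) Suppose that (1.5) holds. Under (C1)–(C4) and (3.1), there is $\delta'>0$ such that w.h.p. (3.2) holds for all $1\le m\le\min(K_n,\delta'\nu^{1/2})$. If (1.5) holds for every $s>0$, any fixed $\delta'$ may be used.*

*(b) Suppose that (1.5) fails. Then there are models satisfying (C1)–(C4), with normal errors and $E\mathbf x\mathbf x^\top=I$, in which $\nu^{1/2}\inf_m\mathrm{CPE}_m\to\infty$ in probability.*

**PROOF.** By (2.7), condition (1.5) gives $1/\rho\ge(s\nu)^{1/2}$ for large $\nu$. Part (a) now follows from Theorem 3.1.

If (1.5) fails, (2.7) provides numbers $v_i\uparrow\infty$ with $v_i\rho(v_i)^2\to\infty$. For large $n$, take the largest $i$ with $v_i\le\sqrt n$, and put $p_n=\lceil\exp(n/v_i)\rceil$. Then $v_i/2\le\nu\le v_i$, so (C1) holds, and $\nu\rho(\nu)^2\to\infty$ because $\rho$ is decreasing. Moreover, $\log p_n\ge\sqrt n\ge Ah(\sqrt n)$ for large $n$. Theorem 3.2 gives (b). □

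## 4. Screening and model selection under strong sparsity

Let $N_n=\{j:\beta_j\ne0\}$ be nonempty, and let $\beta_*=\min_{j\in N_n}|\beta_j|$. Write $\tilde k$ for the first $m$ with $N_n\subseteq\hat J_m$. The information criterion of [5] chooses the minimizer $\hat k$ of

$$\mathrm{HDIC}(m)=\|U_m\|_n^2(1+mw_n/\nu),\qquad1\le m\le K_n.$$

**THEOREM 4.1.** *Assume (C1)–(C4), (3.1) and*

$$K_n\beta_*\to\infty,\qquad\beta_*/\rho\to\infty,\qquad\nu\beta_*^3/\log^2\nu\to\infty. \tag{4.1}$$

*Then $\tilde k\le C/\beta_*$ w.h.p. If in addition $K_n=O(\nu^{1/2})$ and*

$$w_n\beta_*/\log^2\nu\to\infty,\qquad w_n=o(\nu\beta_*^2), \tag{4.2}$$

*then $\hat k=\tilde k$ w.h.p.*

**PROOF.** Appendix A shows that w.h.p.

$$\|H_J\varepsilon\|_n^2\le C\,\sharp(J)\log^2\nu/\nu\quad\text{for all }J. \tag{4.3}$$

Since $\sharp(N_n)\le B/\beta_*=o(1/\rho)$, (3.3) and a union bound give $\max_{j\in N_n}\|x_j\|_n\le2$ w.h.p.

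Next use (3.1) and (3.4) with $\tau=0$. They give a constant $\lambda_1>0$ such that, for every fixed $D$, w.h.p.

$$\|\mathbf b^\top\mathbf x\|_n^2\ge\lambda_1\|\mathbf b\|_2^2$$

for all $\mathbf b$ with at most $(D+B)/\beta_*$ nonzero entries. Take $D=(4+272/\lambda_1^2)B$, and work on these events.

Suppose that $m\le D/\beta_*$ and that $I=N_n\setminus\hat J_m$ is nonempty. Put $J=N_n\cup\hat J_m$ and $g=f-H_{\hat J_m}f$. The coefficients of $g$ on $I$ are the $\beta_j$, so

$$\|g\|_n^2\ge\lambda_1\beta_*\sum_{j\in I}|\beta_j|\ge\lambda_1\beta_*^2.$$

By (4.1) and (4.3), $\|H_J\varepsilon\|_n^2=o(\beta_*^2)$. For large $n$ it follows that

$$2\mu_m\sum_{j\in I}|\beta_j|\ge\langle U_m,f\rangle_n=\|g\|_n^2+\langle H_J\varepsilon,g\rangle_n\ge\|g\|_n^2/2.$$

Thus $\mu_m\ge\lambda_1\beta_*/4$, and (2.2) gives

$$d_m-d_{m+1}\ge\lambda_1^2\beta_*^2/16. \tag{4.4}$$

We also have $d_m\ge-\|H_J\varepsilon\|_n^2\ge-B\beta_*$, because $U_m-\varepsilon$ lies in the span of the columns in $J$.

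Let $m_1=\lceil B/\beta_*\rceil$ and $m_2=\lfloor D/\beta_*\rfloor$. By (2.3), $d_{m_1}\le16B\beta_*$. If $\tilde k>m_2$, summing (4.4) would give $m_2-m_1\le272B/(\lambda_1^2\beta_*)$, contrary to the choice of $D$. Hence $\tilde k\le D/\beta_*$.

For the second assertion, write $R_m=\|U_m\|_n^2$. For $\tilde k\le m\le K_n$ we have $R_m=\|\varepsilon\|_n^2-\|H_{\hat J_m}\varepsilon\|_n^2$. By (4.3), w.h.p. all these values lie in $[\sigma^2/2,2\sigma^2]$. If $m<\tilde k$, then (4.4) and (4.2) give

$$\mathrm{HDIC}(m)-\mathrm{HDIC}(\tilde k)\ge(\tilde k-m)(\lambda_1^2\beta_*^2/16-2\sigma^2w_n/\nu)>0.$$

If $m>\tilde k$, use $m\le2\tilde k(m-\tilde k)$, $\tilde kw_n/\nu=o(1)$ and (4.3) to obtain

$$\begin{aligned}\mathrm{HDIC}(m)-\mathrm{HDIC}(\tilde k)&=R_m(m-\tilde k)w_n/\nu-(R_{\tilde k}-R_m)(1+\tilde kw_n/\nu)\\&\ge\frac{m-\tilde k}\nu\Big(\frac{\sigma^2w_n}2-\frac{C\log^2\nu}{\beta_*}\Big)>0.\qquad\square\end{aligned}$$

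The strong sparsity condition of [5] is the following.

- (C5) For some $0\le\gamma<1$, $n^\gamma=o(\nu^{1/2})$ and $\liminf n^\gamma\beta_*^2>0$.

Under (C5), the role of (1.5) is taken by

$$\liminf_{u\to\infty}u^{-4}\Phi(u)^2\log\Phi(\Phi(u))>0. \tag{4.5}$$

**THEOREM 4.2.** *Let $\Phi$ be a tail weight.*

*(a) Suppose that (4.5) holds. Assume (C1)–(C5) and (3.1), with $K_n/n^\gamma\to\infty$ and $K_n=O(\nu^{1/2})$. Then w.h.p. $N_n\subseteq\hat J_{K_n}$, and HDIC with $w_n=\nu^{1/3}$ gives $\hat k=\tilde k$.*

*(b) Suppose that (4.5) fails. Then there are models satisfying (C1)–(C5), with normal errors and $E\mathbf x\mathbf x^\top=I$, such that along a subsequence OGA w.h.p. never selects a relevant regressor.*

**PROOF.** By (2.7), condition (4.5) is equivalent to $\rho=O(\nu^{-1/4})$. The assumptions of (a) give $\nu^{1/4}\beta_*\to\infty$ and $K_n\beta_*\to\infty$. Thus (4.1) and (4.2) hold, which proves (a).

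For (b), choose $v_i\uparrow\infty$ with $v_i\rho(v_i)^4\to\infty$. Put $\gamma=c_1<1/4$ and $n_i=\lceil\rho(v_i)^{-2/\gamma}\rceil$. We may assume that the $n_i$ are distinct. By (2.6), $n_i\ge v_i^2$.

At $n=n_i$, take $p=\lceil\exp(n_i/v_i)\rceil$. As before, $v_i/2\le\nu\le v_i$ and (3.6) holds. The model of Theorem 3.2 has

$$\beta_*\ge\rho(v_i)/2001\ge n_i^{-\gamma/2}/2001,\qquad n_i^\gamma\le2\rho(v_i)^{-2}=o(\nu^{1/2}),$$

as (C5) requires. At all other $n$, use $p=n$ independent standard normal regressors and $f=x_1$. □

## 5. Examples and discussion

The worst-case rates below refer to optimally stopped OGA under (C1)–(C4), (3.1) with $K_n\ge1/\bar\rho$, and (3.6).

*Example 1 (finitely many moments).* Let $\Phi(u)=u^{r-1}$ with $r>2$, so that (C3) bounds $E|x_j|^r$. Condition (3.6) is then met by a power of $n$. The worst-case rate is

$$\rho\asymp(\nu\log\nu)^{-(r-2)/(2r-2)}.$$

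No finite $r$ gives $\nu^{-1/2}$. Nevertheless, Theorem 3.1 shows that suitably stopped OGA is consistent for every $r>2$ throughout the range $\log p=o(n)$.

The screening criterion (4.5) holds exactly when $r\ge3$. More finely, if $\Phi(u)=u^2(\log u)^{-t}$ for large $u$, it holds exactly when $t\le1/2$.

*Example 2 (lognormal-type tails).* Let $\Phi(u)=\exp(c\log^2u)$ for $u\ge1$, where $c>0$. All moments are bounded, yet (1.5) fails. The worst-case rate is

$$\rho\asymp\nu^{-1/2}\,\frac{\exp\sqrt{(\log\nu)/(2c)}}{\log\nu}.$$

*Example 3 (Weibull tails).* Let $\Phi(u)=\exp(cu^\alpha)$ with $c>0$ and $0<\alpha<1$. Then (1.5) holds for every $s$, so [5, Theorem 3.1] remains true for every $\alpha>0$ with no further restriction on $p$. In fact,

$$1/\rho\asymp\nu^{1/(2-\alpha)}(\log\nu)^{-1/\alpha}.$$

Under the original assumption (1.4), therefore, (1.3) extends to $K_n=\nu^{1-\epsilon}$ for every $\epsilon>0$, provided (3.1) holds for that $K_n$.

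*Example 4 (the boundary).* There is a tail weight with $\Phi(\Phi(u))=\exp(u^2)$ for all large $u$. We use the classical interval-by-interval construction of half-iterates; see Kneser [6] for the analogous equation with $e^u$.

Choose $u_0\in(400,900)$ with $\sqrt{u_0}=4\log u_0$. Put $u_1=u_0^4$ and $u_{i+2}=\exp(u_i^2)$. Set $\Phi(u)=\exp\sqrt u$ on $[0,u_1]$, and extend it by requiring $\Phi(\Phi(u))=\exp(u^2)$ for $u\ge u_0$. Then $\Phi$ is continuous and maps $[u_i,u_{i+1}]$ increasingly onto $[u_{i+1},u_{i+2}]$.

In the interiors of these intervals, $\phi(u)=uh'(u)$ satisfies

$$4\le\phi(u)\le h(u)/2\le u^2/2.$$

This is clear on the first interval. It passes from $u$ to $v=\Phi(u)$ because $h(v)=u^2$ and $\phi(v)\phi(u)=2u^2$. Hence (2.4) holds with $\eta=3$ and $a=1/2$.

When fourth moments are bounded, the loss in Examples 1 and 2 is due to the algorithm. Median-of-means estimates [10] of all $Ex_ix_j$ and $Ex_jy$ have uniform error $O_p(\nu^{-1/2})$. Minimizing the resulting estimate of the risk over $\|\mathbf b\|_1\le B$ therefore gives prediction error $O_p(\nu^{-1/2})$.

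Three questions are not settled here. We have not found the exact rate when $p$ is smaller than (3.6) allows. We do not know whether the iteration limit $1/\rho$ is sharp when it is of larger order than $\nu^{1/2}$. Finally, (4.2) is more demanding than the requirement $w_n\to\infty$ of [5], and we make no claim about lighter penalties.

## APPENDIX A: PROOF OF (3.3), (3.4), (3.5) AND (4.3)

Take $n$ large, and define

$$\bar x_j=x_jI_{\{|x_j|\le T\}},\qquad Y_j=|x_j|I_{\{T<|x_j|\le S\}},\qquad Z_j=I_{\{|x_j|>S\}}.$$

Since $u/\Phi(u)$ decreases on $[T,\infty)$, (C3) gives

$$\|x_j-\bar x_j\|^2\le LT/\Phi(T)=L\rho. \tag{A.1}$$

The first lemma bounds the total size of the moderate outliers in each column and the number of large ones. No bound on the size of the large ones is needed.

**LEMMA A.1.** *W.h.p., $\max_jP_nY_j\le C/S$ and $\max_jP_nZ_j\le C/S^2$.*

**PROOF.** Put $\kappa=c_1/(1+c_1)$ and $\theta=\kappa h(S)/S$. We claim that

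$$e^{\theta u}\le e\,\Phi(u)/S\qquad(T\le u\le S). \tag{A.2}$$

By (2.4), $\theta u\le\kappa h(u)(u/S)^{1-a}$. If $u\le\sqrt{TS}$, then (2.6) gives

$$h(u)-\theta u\ge(1-\rho^{(1-a)/2})\log S\ge\log S-1.$$

If $u\ge\sqrt{TS}$, then $\Phi(u)\ge Su/T\ge S\rho^{-1/2}\ge S^{1+c_1}$, so

$$h(u)-\theta u\ge(1-\kappa)h(u)\ge\log S.$$

This proves (A.2), and also shows that $\Phi(S)^{1-\kappa}\ge S$.

Using $e^z-1\le ze^z$ and (A.2) for $Y_j$, and Markov's inequality for $Z_j$, we obtain

$$Ee^{\theta Y_j}\le1+\frac{eL\theta}S,\qquad Ee^{\kappa h(S)Z_j}\le1+\frac{L\Phi(S)^\kappa}{S\Phi(S)}\le1+\frac L{S^2}.$$

By Chernoff's bound, each of the inequalities

$$P_nY_j\le\frac{eL}S+\frac2{\nu\theta},\qquad P_nZ_j\le\frac{L/S^2+2/\nu}{\kappa h(S)}$$

fails with probability at most $p^{-2}$. Sum over $j$ and use $\nu h(S)=S^2$. □

**LEMMA A.2.** *W.h.p., $\|\mathbf v^\top\bar{\mathbf x}\|^2\le2\|\mathbf v^\top\bar{\mathbf x}\|_n^2+\rho\|\mathbf v\|_1^2$ for all $\mathbf v\in\mathbb R^p$.*

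**PROOF.** We use Theorem 1.1 of Brugiapaglia, Dirksen, Jung and Rauhut [2], with its accuracy parameter fixed. It gives absolute constants $C_0,c_0>0$ with the following property. Suppose that the coordinates of $\bar{\mathbf x}$ are bounded by $T$, that $sT^2\ge1$, and that

$$n\ge C_0sT^2\log(ep)\log^2(C_0sT^2).$$

Then, with probability at least $1-2\exp\{-c_0n/(sT^2)\}$, every $\mathbf v$ with $\|\mathbf v\|_1^2\le s$ and $\|\mathbf v^\top\bar{\mathbf x}\|=1$ satisfies $\|\mathbf v^\top\bar{\mathbf x}\|_n^2\ge1/2$.

Take $s=1/\rho$. By (2.6), $sT^2=o(\nu/\log^2\nu)$, so this result applies and its probability tends to 1. By homogeneity, it proves the lemma for those $\mathbf v$ with $\rho\|\mathbf v\|_1^2<\|\mathbf v^\top\bar{\mathbf x}\|^2$. For other $\mathbf v$ the inequality is trivial. □

**PROOF OF (3.3).** Since $E\bar x_j^2\le1$,

$$(\|x_j\|_n-1)_+\le|P_n\bar x_j^2-E\bar x_j^2|+\|x_j-\bar x_j\|_n.$$

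The two terms have second moments at most $T^2/n\le\rho$ and $L\rho$. □

**PROOF OF (3.4).** Put $\bar g=(\mathbf b-\tau\boldsymbol\beta)^\top\bar{\mathbf x}$, so that $|\bar g|\le TV$. The variable $W=\sum_j|\beta_jx_j|Z_j$ has mean at most $BL/\Phi(S)=o(1/S)$. Hence $P_nW\le B/S$ w.h.p. Work on this event and on those of the two lemmas.

Let $R$ be the set of observations at which $Z_j=1$ for some $j$ with $b_j\ne0$. Then $P_nI_R\le Cm/S^2$. Outside $R$,

$$|g-\bar g|\le\sum_j|b_j-\tau\beta_j|Y_j+\tau W.$$

On $R$, we have $|g-\bar g|\le|g|+TV$. By the Cauchy–Schwarz inequality and $m\rho\le1$,

$$\Delta:=T\,P_n|g-\bar g|\le C\rho\,(V+\sqrt m\,\|g\|_n+m\rho V)\le C\rho\,(V+\sqrt m\,\|g\|_n). \tag{A.3}$$

Now $\|\bar g\|_n^2=\langle\bar g,g\rangle_n+\langle\bar g,\bar g-g\rangle_n\le\|\bar g\|_n\|g\|_n+V\Delta$. Since $\rho\sqrt m\le\sqrt\rho$,

$$\|\bar g\|_n^2\le\|g\|_n^2+2V\Delta\le C(\|g\|_n^2+\rho V^2).$$

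By (A.1), $\|g\|^2\le2\|\bar g\|^2+2L\rho V^2$. Lemma A.2 completes the proof. □

**PROOF OF (3.5).** Let $\varepsilon'$ be $\varepsilon I_{\{|\varepsilon|\le T/2\}}$ minus its mean, so that $|\varepsilon'|\le T$. By (C2) and $T/\log\nu\to\infty$, we have $E(\varepsilon-\varepsilon')^2=o(1/\nu)$. Thus $\|\varepsilon-\varepsilon'\|_n\le\nu^{-1/2}$ w.h.p.

Each $\varepsilon'\bar x_j$ has mean zero and variance at most $\sigma^2$, and is bounded by $T^2$. Bernstein's inequality and (2.6) give, w.h.p.,

$$\max_j|P_n(\varepsilon'\bar x_j)|\le C(\nu^{-1/2}+T^2/\nu)\le C\bar\rho.$$

Write

$$\langle\varepsilon,g\rangle_n=\langle\varepsilon-\varepsilon',g\rangle_n+\langle\varepsilon',\bar g\rangle_n+\langle\varepsilon',g-\bar g\rangle_n.$$

In absolute value these terms are at most $\nu^{-1/2}\|g\|_n$, $C\bar\rho V$ and $\Delta$. Apply (A.3). □

**PROOF OF (4.3).** Truncate $\varepsilon$ at a large multiple of $\log\nu$ and center it. The resulting variable $\varepsilon''$ satisfies $|\varepsilon''|\le C\log\nu$, and $\|\varepsilon-\varepsilon''\|_n^2\le1/\nu$ w.h.p.

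Condition on the regressors. For $\sharp(J)=m$, the unit sphere of the span of the columns in $J$ has a $1/2$-net with at most $5^m$ points. For each such point $u$, Hoeffding's inequality gives

$$P\{\langle u,\varepsilon''\rangle_n>C(m/\nu)^{1/2}\log\nu\}\le(5p^2)^{-m}$$

if $C$ is large. The sum over all net points, all $J$ and all $m\ge1$ is at most $\sum_{m\ge1}p^{-m}\to0$. Finally, $\|H_J\varepsilon''\|_n$ is at most twice the maximum over the net. □

## APPENDIX B: PROOF OF THEOREM 3.2

By (3.6), $S^2/h(S)\le n/h(\sqrt n)$, so $S\le\sqrt n$. Consequently, for large $n$,

$$n/S^2=\log p/h(S)\ge A,\qquad\log p\ge2^{13}\log n,\qquad q\le n. \tag{B.1}$$

*The relevant regressors.* Let $\xi_1,\dots,\xi_p$ be standard normal. If $\rho\ge\nu^{-1/2}$, let $F$ take each of the values $\pm T$ with probability $1/(2qT^2)$, and let it be zero otherwise. If $\rho<\nu^{-1/2}$, let $F$ be $N(0,1/q)$. Define

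$$x_j=F+\xi_j-q^{-1}\sum_{i\le q}\xi_i,\qquad j\le q.$$

*The irrelevant regressors.* Divide the other indices into two groups, each of size at least $p/3$. In the first group put $x_j=\xi_j$. In the second put

$$x_j=S\zeta_j+(1-S^2\pi)^{1/2}\xi_j,\qquad\pi=\frac1{S\Phi(S)},$$

where $\zeta_j$ takes each of the values $\pm1$ with probability $\pi/2$ and is zero otherwise. The variables $F,\xi_j,\zeta_j,\varepsilon$ are all independent. Since $EF^2=1/q$, we have $E\mathbf x\mathbf x^\top=I$. Also $f(\mathbf x)=F$.

*Verification of (C3).* For large $u$ and all $v\ge0$, (2.4) gives $h(u+v)\le h(u)(1+v/u)\le h(u)+v$. Therefore

$$(u+v)\Phi(u+v)\le u\Phi(u)(1+v)e^v.$$

Both $\pi S\Phi(S)$ and $T\Phi(T)/(qT^2)=1/(q\rho)$ are at most 1 in the cases where they arise. Hence (C3) holds with $L=E|\xi_1|\Phi(|\xi_1|)+E(1+|\xi_1|)e^{|\xi_1|}$.

For $U\in\mathbb R^n$, define

$$\mu^*(U)=\max_{j>q}|\langle U,x_j\rangle_n|/\|x_j\|_n.$$

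By (C1), $\max_j\|\xi_j\|_n\le2$ w.h.p. The next lemma is a simple case of known bounds for random polytopes; see [9].

**LEMMA B.1.** *W.h.p., $\|U\|_n\le4\nu^{1/2}\mu^*(U)$ for all $U$.*

**PROOF.** Fix $U$ with $\|U\|_n=1$. In the first group, the variables $\sqrt n\langle U,x_j\rangle_n$ are independent standard normal. Each exceeds $\sqrt{\log p}$ with probability at least $p^{-2/3}$. Thus the maximum of $\langle U,x_j\rangle_n$ over this group is at least $\nu^{-1/2}$, except with probability at most $\exp(-p^{1/3}/3)$.

By (B.1), w.h.p. this holds at every point of a net of the unit sphere with mesh $\nu^{-1/2}/4$ and size at most $(1+8\sqrt\nu)^n$. These columns have norms at most 2, so the maximum is at least $\nu^{-1/2}/2$ on the whole sphere. Dividing by the column norms proves the lemma. □

Put $z=F$ if $\rho\ge\nu^{-1/2}$, and $z=y/(q+1)$ otherwise. In both cases $Ez^2\le1/q$, and

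$$x_j=z+G_j,\qquad j\le q, \tag{B.2}$$

where $(G_j)$ is a centered normal vector with variances in $[1-1/q,1]$. This vector is independent of $y$ and the irrelevant regressors. In the second case, independence follows from joint normality and $Ex_jy=Ezy=1/q$.

**LEMMA B.2.** *W.h.p., $|\langle U,z\rangle_n|\le\mu^*(U)/8$ for all $U$.*

**PROOF.** If $\rho<\nu^{-1/2}$, then $\|z\|_n\le2/q\le\nu^{-1/2}/1000$ w.h.p., and Lemma B.1 applies.

Suppose that $\rho\ge\nu^{-1/2}$, so that $2000\le q\rho\le2001$. Let $k=\lfloor n/(16S^2)\rfloor$. By (B.1), $k\ge n/(32S^2)$ and $kh(S)\le(\log p)/16$.

The number of observations with $F\ne0$ is binomial with mean $n/(qT^2)\ge A/(q\rho^2)\to\infty$. W.h.p. it is at most twice its mean. We can then write the sample vector of $F$ as $T\sum_{l=1}^\ell\chi_l$. Here the $\chi_l\in\{0,\pm1\}^n$ have disjoint nonempty supports of size at most $k$, and

$$\rho\ell\le\rho\Big(\frac{2n}{qT^2k}+1\Big)\le\frac{64}{q\rho}+\rho\le0.032+o(1). \tag{B.3}$$

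Condition on the sample values of $F$. For $j$ in the second group, the probability that $(\zeta_{1j},\dots,\zeta_{nj})=\chi_l$ is at least

$$(\pi/2)^k(1-\pi)^n\ge\exp\{-3kh(S)-2n\pi\}\ge p^{-1/4},$$

because $n\pi=o(n/S^2)=o(\log p)$. The number of such $j$ is binomial with mean at least $p^{3/4}/3$. By Chebyshev's inequality and $\ell\le n$, w.h.p. there are at least $\sqrt p$ of them for every $l$.

Each of these columns has norm at most $S\sqrt{k/n}+2\le3$. Their average for block $l$, denoted by $X^{(l)}$, therefore satisfies $|\langle U,X^{(l)}\rangle_n|\le3\mu^*(U)$ for all $U$.

Write $X^{(l)}=S\chi_l+E_l$. Conditionally on the values of $F$ and all the $\zeta_{tj}$, the entries of $E_l$ are centered normal with variance at most $p^{-1/2}$. By (B.3) and (B.1),

$$\rho\sum_l\|E_l\|_n=O_p(p^{-1/4})=o_p(\nu^{-1/2}).$$

Since $F=\rho\sum_l(X^{(l)}-E_l)$, Lemma B.1 and (B.3) give

$$|\langle U,F\rangle_n|\le\{0.096+o_p(1)\}\mu^*(U)$$

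uniformly in $U$. □

**PROOF OF THEOREM 3.2.** Run OGA on the irrelevant regressors alone, and call its residuals $U_0^*,U_1^*,\dots$. The selected columns are linearly independent. On the event of Lemma B.1, this run stops only at a zero residual, so $U_n^*=0$.

The residuals are independent of the sample values of the $G_j$. A normal tail bound and a union bound show that, with probability at least $1-2/n$,

$$|\langle U_m^*,G_j\rangle_n|\le(6\log n/n)^{1/2}\|U_m^*\|_n\qquad(m<n,\ j\le q).$$

By Lemma B.1 and (B.1), the right side is at most

$$4(6\log n/\log p)^{1/2}\mu^*(U_m^*)\le\mu^*(U_m^*)/8.$$

Moreover, $\|z\|_n=o_p(1)$ and $\min_{j\le q}\|G_j\|_n\ge3/4$ w.h.p., so $\min_{j\le q}\|x_j\|_n\ge1/2$ w.h.p. Together with (B.2) and Lemma B.2, these bounds give

$$\max_{j\le q}\frac{|\langle U_m^*,x_j\rangle_n|}{\|x_j\|_n}\le\frac12\mu^*(U_m^*)\qquad(m<n).$$

Since $\mu^*(U_m^*)>0$ unless $U_m^*=0$, induction shows that the full OGA follows the restricted run until both stop. It never selects any $j\le q$. Because $E\mathbf x\mathbf x^\top=I$, every iterate has $\mathrm{CPE}_m\ge\sum_{j\le q}\beta_j^2=1/q$. □
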